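\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\Lrw}{\+L_{\mathrm{rw}}}
\newcommand{\Lsym}{\+L_{\mathrm{sym}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Spectral embedding with small node weights: when the random walk Laplacian has no community eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

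\begin{document}
\maketitle

\begin{abstract}
This paper shows that nodes of small weight can remove the community eigenvectors from the entire spectrum of the random walk Laplacian. We consider a degree-corrected stochastic block model with diverging average degree, in which all communities have the same expected degree and the same weight distribution. If the weights are uniform on $(0,1]$, or have any density bounded below by a power near zero, and the average degree is at most $n^{c/\log\log n}$, then every eigenvector has vanishing degree-weighted correlation with a given non-trivial population eigenvector. Conversely, if the population eigenvalue is simple and lies outside a fixed null set, an eigenvector with correlation tending to one exists once the average degree exceeds $n^{5/\log\log n}$. For such eigenvalues and weights bounded away from zero, the transition occurs instead at degrees of order $\log n/\log\log\log n$. Both thresholds come from the rate at which real numbers are approximated by sums of unit fractions.
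\end{abstract}

\section{Introduction}
Spectral clustering rests on the premise that the communities of a network are recorded in a few eigenvectors of a matrix representing it \citep{luxburg}. Under the degree-corrected stochastic block model \citep{karrer}, where each node carries a weight in $(0,1]$, Modell and Rubin-Delanchy \citep{modell} showed that the random walk Laplacian is a particularly convenient matrix. Its leading eigenvectors are asymptotically constant on communities, with no dependence on a node's own weight, as soon as the average degree grows polylogarithmically.

Their proofs use that all expected degrees are of the same order, and their simulation study draws weights uniformly from $[0.1,1]$. Lower bounds on the smallest expected degree are standard for unregularised Laplacians, from concentration inequalities \citep{chung} to the most recent central limit theorems \citep{tang,park}. It is natural to ask what happens if $[0.1,1]$ is replaced by $(0,1]$.

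Part of the answer is familiar. Small groups of low degree nodes support localised eigenvectors, which can displace the informative ones from the top of the spectrum \citep{krzakala,kawamoto,zhang}. For the giant component of an Erd\H{o}s--R\'enyi graph, Hoffman et al.\ \citep{hoffman} showed that such eigenvalues appear at average degree $\frac12\log n$, and Ducatez and Rivier \citep{ducatez} studied their counterparts for the unnormalised Laplacian. The usual response is to change the matrix \citep{qin,le,dong}. Another, which succeeds in other settings \citep{cheng,avrachenkov}, is to look deeper in the spectrum. This would preserve the automatic degree-correction of the random walk Laplacian, but it presumes that there is an informative eigenvector to be found.

We ask whether there is one, in a model where degrees carry no information about communities. For weights uniform on $(0,1]$, the answer is no at every diverging average degree up to $n^{c/\log\log n}$, a range which contains all polylogarithmic degrees. Even an oracle, allowed to select any fixed number of eigenvectors and combine them linearly, asymptotically explains none of the community signal. The signal stays in a shrinking window of the spectrum, but is shared among a diverging number of eigenvectors.

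For almost every value of a simple population eigenvalue, this range is optimal up to the constant $c$. For the same eigenvalues and weights bounded away from zero, including the standard stochastic block model, we show that the threshold has order $\log n/\log\log\log n$. The informative eigenvector therefore survives below the logarithmic degrees at which the Laplacian concentrates. To our knowledge, neither threshold has been identified before.

The mechanism is the instability of an eigenvalue embedded in other spectrum, known in physics as Fermi's golden rule. Our argument is related in spirit to the criterion of Simon and Wolff \citep{simon} and to resonant delocalisation on trees \citep{aizenman}. Those results use a random potential with a density. Here the only disorder is in the graph, so resonances have to be assembled from integer degrees, and the cost of doing so determines the thresholds.

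Section~\ref{sec:rwl} defines the share of a signal carried by part of the spectrum, and Section~\ref{sec:model} gives the model. Section~\ref{sec:theory} states the results, Section~\ref{sec:clust} discusses their consequences and origin, and Section~\ref{sec:conc} lists what remains open. Proofs are in the appendix.

\section{The random walk Laplacian}\label{sec:rwl}
Let $\+A$ be the adjacency matrix of a simple undirected graph, with degrees $d_i$ and $\+D=\diag(d_i)$. On the non-isolated nodes, put
\[
\Lrw=\+D^{-1}\+A,\qquad \Lsym=\+D^{-1/2}\+A\+D^{-1/2}.
\]
These matrices are similar, with spectrum in $[-1,1]$, and $\Lrw$ is self-adjoint for $\langle x,x'\rangle_{\+D}=\sum_i d_i\bar x_ix'_i$. Eigenvectors of a connected component, extended by zero, are eigenvectors of $\Lrw$.

\begin{definition}[Spectral share]
Given a vector $\sigma$ and a set $I\subset\mathbb R$, let $\Pi_I$ be the $\+D$-orthogonal projection onto the eigenspaces of $\Lrw$ with eigenvalues in $I$, and define
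\[
\nu_n(I)=\frac{\|\Pi_I\sigma\|_{\+D}^2}{\|\sigma\|_{\+D}^2},\qquad
\nu_n^{\max}=\max_x\nu_n(\{x\})=\max_u\frac{|\langle u,\sigma\rangle_{\+D}|^2}{\|u\|_{\+D}^2\|\sigma\|_{\+D}^2},
\]
where $u$ ranges over all eigenvectors of $\Lrw$.
\end{definition}

\section{Random graph model}\label{sec:model}
Fix a positive probability vector $\pi$ on $\{1,\ldots,K\}$, a symmetric matrix $\+B\in[0,1]^{K\times K}$ and a distribution $H$ on $(0,1]$. Only the sparsity factor $\rho_n\le1$ depends on $n$.

\begin{definition}[Degree-corrected stochastic block model with ancillary degrees]\label{def:model}
Suppose that $\sum_\ell\+B_{k\ell}\pi_\ell=b>0$ for every $k$. Draw $(z_i,w_i)$, $i\le n$, independently from $\pi\otimes H$ and, given these, let
\[
\+A_{ij}\overset{\text{ind.}}{\sim}\text{Bernoulli}(p_{ij}),\qquad p_{ij}=\rho_nw_iw_j\+B_{z_iz_j},\qquad i<j.
\]
\end{definition}

Write $\bar w=\E w_1$. Up to a factor $1-1/n$, the average expected degree is $\Delta=n\rho_nb\bar w^2$, and the expected degree of node $i$ given its weight is $t_i=\Delta w_i/\bar w$. We assume throughout that $\Delta\to\infty$.

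The population counterpart of $\Lrw$ is the transition matrix $\+M=b^{-1}\+B\diag(\pi)$, which is reversible with respect to $\pi$. Fix an eigenvalue $\lambda$ of $\+M$ which is \emph{non-trivial}, meaning $0<|\lambda|<1$, and a real eigenvector $\varphi$ with $\sum_k\pi_k\varphi_k^2=1$. The signal is the population eigenvector
\[
\sigma_i=\varphi_{z_i}.
\]
For two equally likely communities, $\sigma_i=\pm1$ is the community label and $\lambda=(\+B_{11}-\+B_{12})/(\+B_{11}+\+B_{12})$.

We say that $H$ \emph{reaches zero} if, on some interval $(0,w_0)$, it has a density bounded below by $c_0w^\alpha$ for some $c_0>0$ and $\alpha\ge0$. The uniform distribution and all beta distributions are examples.

\section{Estimation theory}\label{sec:theory}
All results are under Definition~\ref{def:model}, with $\Delta\to\infty$ and $0<|\lambda|<1$. Constants $c,C>0$ depend only on $\pi,\+B,H$ and $\varphi$. ``With high probability'' means with probability tending to one, and $O_\P$ denotes boundedness in probability. We begin with the elementary fact that the signal always lies near $\lambda$.

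\begin{proposition}\label{prop:window}
For any positive sequence $\epsilon_n$, we have $\nu_n([\lambda-\epsilon_n,\lambda+\epsilon_n])=1-O_\P(\epsilon_n^{-2}\Delta^{-1})$.
\end{proposition}

The question is whether one eigenvector in this window carries it.

\begin{theorem}[Non-existence]\label{thm:no}
There are constants $c,C>0$ with the following property. Suppose that either
\begin{enumerate}
\item[(a)] $H$ reaches zero and $\Delta\le n^{c/\log\log n}$, or
\item[(b)] $H$ is arbitrary and $\Delta\le c\log n/\log\log\log n$.
\end{enumerate}
Then $\nu_n^{\max}\le C\Delta^{-1/8}$ with high probability.
\end{theorem}

\begin{theorem}[Existence]\label{thm:yes}
There is a Lebesgue null set $\mathcal N\subset\mathbb R$, not depending on the model, with the following property. Suppose that $\lambda\notin\mathcal N$ is a simple eigenvalue of $\+M$, and that either
\begin{enumerate}
\item[(a)] $H$ is arbitrary and $\Delta\ge n^{5/\log\log n}$, or
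\item[(b)] $H$ is supported away from zero and $\Delta\ge C\log n/\log\log\log n$, for a large enough $C$.
\end{enumerate}
Then, with high probability, $\Lrw$ has exactly one eigenvalue within $\Delta^{-1/20}$ of $\lambda$, counted with multiplicity, and $\nu_n^{\max}\ge1-\Delta^{-1/2}$.
\end{theorem}

For simple $\lambda\notin\mathcal N$, the transition therefore lies between the scales $\log n/\log\log\log n$ and $n^{\Theta(1/\log\log n)}$ for every weight distribution, and both extremes are attained.

\section{Consequences for spectral embedding}\label{sec:clust}
\subsection{The choice of eigenvectors}
The span of $r$ eigenvectors lies in a sum of at most $r$ orthogonal eigenspaces, which gives the following.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:no}, with high probability, every linear combination $x$ of any $r$ eigenvectors of $\Lrw$ satisfies
\[
\sum_id_i(x_i-\sigma_i)^2\ge(1-Cr\Delta^{-1/8})\sum_id_i\sigma_i^2 .
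\]
\end{corollary}

The degree-corrected latent positions of \citep{modell} are, up to a common scalar and a uniform factor $1+o_\P(1)$, the vectors $v_{z_i}$ in a factorisation $\+B_{k\ell}=v_k^\top\+I_{p,q}v_\ell$, with $\+I_{p,q}$ a diagonal sign matrix. Since $\varphi=\lambda^{-1}\+M\varphi$, the signal $\sigma_i$ is a linear function of $v_{z_i}$. In the setting of Theorem~\ref{thm:no}, no linear transformation of any $o(\Delta^{1/8})$ eigenvectors can therefore estimate these positions with uniformly vanishing relative error. In particular, the uniform consistency theorem of \citep{modell} does not extend to weights which are merely positive.

\subsection{The origin of the thresholds}
The following account is informal and is not used in the proofs. Consider a node of degree $N$ whose neighbours have degrees $k_1,\ldots,k_N$ and are otherwise attached to nodes of high degree. This star supports an approximate eigenvector with eigenvalue $\tau$, where
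\[
\tau^2=\frac1N\Big(\frac1{k_1}+\cdots+\frac1{k_N}\Big).
\]
To resonate with the signal, $\tau$ must be within a negative power of $\Delta$ of $\lambda$. The greedy algorithm for unit fractions \citep{sylvester} squares its error at each step, so of order $\log\log\Delta$ low degree nodes suffice. For almost every $\lambda$, no configuration of smaller order will do. If each such node costs a factor $\psi$ in probability, resonant configurations are present when $n\psi^{\Theta(\log\log\Delta)}$ is large. We have $\psi=\Delta^{-\Theta(1)}$ when $H$ reaches zero and $\psi=e^{-\Theta(\Delta)}$ when it is supported away from zero, which gives the two thresholds.

\section{Conclusion}\label{sec:conc}
With ancillary degrees and weights reaching zero, the community eigenvectors of the random walk Laplacian are absent at degrees far beyond polylogarithmic, so selecting other eigenvectors does not restore a consistent embedding.

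We have not determined the constants in the thresholds, the thresholds for $\lambda\in\mathcal N$, or the behaviour when communities differ in expected degree. Theorem~\ref{thm:no} concerns degree-weighted linear correlation, and does not exclude recovering communities from a non-linear function of an eigenvector, such as its signs. Finally, the results are asymptotic, and we make no claim about the graph sizes at which the effect becomes visible.

\appendix

\section{Proofs of Proposition~\ref{prop:window} and Theorem~\ref{thm:no}}
Inequalities are asserted for sufficiently large $\Delta$ and $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the standard basis vectors.

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Given $(z_i,w_i)$, the degree $d_i$ is Binomial$(n-1,t_i/n)$. Hence
\begin{equation}\label{eq:deg}
\sum_i|d_i-t_i|=O_\P(n\Delta^{1/2}),\qquad \|\sigma\|_{\+D}^2=(1+o_\P(1))\,n\Delta .
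\end{equation}
Given also $d_i$, the communities of the neighbours of $i$ are independent with law $\+M_{z_i\cdot}$, so the variables $\sigma_j-\lambda\sigma_i$, $j\sim i$, are independent, bounded and centred. Thus $\E\|(\Lrw-\lambda)\sigma\|_{\+D}^2\le Cn$, and $\int(x-\lambda)^2\nu_n(dx)=O_\P(1/\Delta)$. Apply Chebyshev's inequality to $\nu_n$.
\end{proof}

Let $\zeta=\tau+\ii\eta$ with $|\tau|\le1$ and $0<\eta\le1$. Put $\+Q=\zeta\+D-\+A$, and let $\+G$ be its inverse on the non-isolated nodes, extended by zero. Define
\[
f=\+G\+D\sigma,\qquad F=\sigma^\top\+Df.
\]
The spectral theorem gives $\|\+G\|\le1/\eta$, $\|f\|_{\+D}\le\|\sigma\|_{\+D}/\eta$ and
\begin{equation}\label{eq:window}
\nu_n([\tau-\eta,\tau+\eta])\le-2\eta\Im F/\|\sigma\|_{\+D}^2 .
\end{equation}

We compare $F$ with its analogue on a tree. Let $w^*$ have law $wH(dw)/\bar w$, let $t=\Delta w^*/\bar w$, and let $d=1+\text{Poisson}(t)$. A \emph{planted tree} is a Galton--Watson tree with offspring law that of $d-1$, in which the degree of every node, including the root, is defined as one plus its number of children. Note that
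\begin{equation}\label{eq:d}
\E d^{-1}\le\E t^{-1}=1/\Delta,\qquad \E d\le C\Delta,\qquad \P(d>C\Delta)\le e^{-\Delta}.
\end{equation}
Join the roots $o,o'$ of two independent planted trees by an edge to obtain a tree $T$. Given $T$, assign communities by the stationary Markov chain on $T$ with transition matrix $\+M$, so that
\begin{equation}\label{eq:cov}
\E(\sigma_u\sigma_v\mid T)=\lambda^{\dist(u,v)}.
\end{equation}
At fixed $\Delta$, this is the local weak limit of the graph seen from a uniform directed edge \citep{bjr}. It is here that we use that degrees are ancillary.

Two standard consequences are the following \citep{aldous}. For a non-negative invariant function $\Psi$ of two directed edges, the mass transport principle $\E\sum_{\vec e}\Psi((o,o'),\vec e)=\E\sum_{\vec e}\Psi(\vec e,(o,o'))$ holds. Also, the operator $\mathcal L$ which moves the root $o$ to a uniform neighbour is a self-adjoint contraction on square-integrable functions of the rooted labelled tree. Let $\nu$ be the spectral measure of the function $\sigma_o$ for $\mathcal L$, and put
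\[
S(\zeta)=\int\frac{\nu(dx)}{\zeta-x},\qquad \psi=\min_{1\le k\le\sqrt\Delta}\P(d=k).
\]
Clearly $\psi\le\Delta^{-1/3}$. Since $\Delta/2\le t\le\Delta/\bar w$ with probability at least $1/2$, we have $\psi\ge e^{-C\Delta}$. If $H$ reaches zero, then $\P(k\le t\le k+1)\ge\Delta^{-C}$ for $1\le k\le\sqrt\Delta$, and given such a $t$ the probability that $d=k$ is at least $ck^{-1/2}$. In that case $\psi\ge\Delta^{-C}$.

\begin{proposition}\label{prop:tree}
There is a constant $C_1$ such that, with $\eta=\psi^{C_1\log\log\Delta}$, we have $-\eta\Im S(\zeta)\le C\Delta^{-1/8}$ for all $\tau\in[-1,1]$.
\end{proposition}

\begin{proposition}\label{prop:comp}
There is an absolute constant $c_1\in(0,1/10)$ such that, if $\Delta\le n^{c_1}$ and $\eta\ge n^{-c_1}$, then $\E|F/(n\Delta)-S(\zeta)|^2\le n^{-1/10}$ for all $\tau\in[-1,1]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
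Take $\eta$ as in Proposition~\ref{prop:tree}. Then $\log(1/\eta)$ is at most $C\log\Delta\log\log\Delta$ in case (a), and at most $C\Delta\log\log\Delta$ in case (b). For small $c$, Proposition~\ref{prop:comp} therefore applies. With probability at least $1-C\eta^{-1}n^{-1/10}\to1$, we have $|F/(n\Delta)-S|\le1$ at all points $\tau$ of a grid of mesh $\eta$ in $[-1,1]$. The result follows from Eqs.~\ref{eq:deg} and~\ref{eq:window} and Proposition~\ref{prop:tree}.
\end{proof}

\section{Proof of Proposition~\ref{prop:tree}}
The constant $C_1\ge1$ is chosen last. It affects how large $\Delta$ must be, but no other constant. Note that $\eta$ is eventually smaller than any fixed power of $1/\Delta$.

In this section $f=(\zeta-\mathcal L)^{-1}\sigma$, and $f_v$ is its value when the tree is rooted at $v$. We must bound
\[
a:=-\eta\Im S=\eta^2\,\E|f_o|^2,\qquad\text{where } S=\E(\sigma_of_o).
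\]
Write $\+G=(\zeta\+D-\+A)^{-1}$ for the resolvent on $T$. For a planted tree, let $\gamma$ be the root column of its own resolvent, $g$ the root entry of $\gamma$, $h=1/g$ and $y=-\Im g>0$. With the index $j$ referring to the subtrees of the children of the root, the Schur complement formula (see \citep{bordenave}) and the resolvent identity give
\begin{equation}\label{eq:rec}
h=\zeta d-\sum_{j=1}^{d-1}g_j,\qquad \Im h=\frac{y}{|g|^2}=\eta d+\sum_jy_j,\qquad y=\eta\sum_vd_v|\gamma_v|^2 .
\end{equation}

\subsection{A golden rule inequality}
For $\Im x<0$, define
\[
W(x)=\E\frac{y}{|1-xg|^2}=\E\frac{\Im h}{|h-x|^2}.
\]

\begin{lemma}\label{lem:golden}
For any Borel set $\mathcal C\subset\{x:|x|\le1/2,\ \Im x<0\}$,
\[
a\le\frac{8\eta}{(1-\lambda^2)\inf_{\mathcal C}W}+4\,\P(g\notin\mathcal C).
\]
\end{lemma}

\begin{proof}
For a directed edge $(p,u)$, let $T_u$ be the planted tree on the side of $u$, with quantities $\gamma^u,g_u,y_u$. Using a substitution as in \citep{sabri}, put
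\[
\chi_u=f_u-g_uf_p,\qquad m_u=\E(\sigma_u\chi_u\mid T).
\]
Suppose temporarily that $|\zeta|>1$, so that Neumann series converge absolutely. Then $f_o=\sum_v\+G_{ov}d_v\sigma_v$ and $\chi_u=\sum_{v\in T_u}\gamma^u_vd_v\sigma_v$. Also $\+G_{ov}=\+G_{op}\gamma_v^u$ when $v\in T_u$ and $o\notin T_u$. By Eq.~\ref{eq:cov}, $\E\{\sigma_v(\sigma_u-\lambda\sigma_p)\mid T\}$ equals $(1-\lambda^2)\lambda^{\dist(u,v)}$ for $v\in T_u$, and zero otherwise. It follows that $m_u$ is a function of $T_u$ alone, that $\E(\sigma_p\chi_u\mid T)=\lambda m_u$, and that
\[
\E\{f_o(\sigma_u-\lambda\sigma_p)\mid T\}=(1-\lambda^2)\+G_{op}m_u\qquad(o\notin T_u).
\]
On the upper half-plane, $f$ is an $L^2$-valued analytic function of $\zeta$, and resolvent entries are analytic and bounded by $1/\Im\zeta$. These three statements therefore extend to the whole half-plane.

Given $T$, the variables $\sigma_u-\lambda\sigma_p$, over edges directed away from $o$, are orthogonal with second moment $1-\lambda^2$. Bessel's inequality, followed by mass transport, gives
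\[
\frac{\E|f_o|^2}{1-\lambda^2}\ge\E\sum_{(p,u):\,o\notin T_u}|\+G_{op}|^2|m_u|^2=\E\Big(|m_{o'}|^2\sum_{v\in T_o}d_v|\+G_{vo}|^2\Big),
\]
where $T_o,T_{o'}$ are the two sides of the root edge. For $v\in T_o$ we have $\+G_{vo}=\gamma^o_v/(1-g_og_{o'})$. By Eq.~\ref{eq:rec} and the independence of the two sides,
\begin{equation}\label{eq:golden}
(1-\lambda^2)\,\E\{|m_o|^2W(g_o)\}\le a/\eta .
\end{equation}
Next, $f_o=(\chi_o+g_o\chi_{o'})/(1-g_og_{o'})$, so
\[
\E(\sigma_of_o\mid T)=\frac{m_o+\lambda g_om_{o'}}{1-g_og_{o'}}.
\]
Use this formula when $g_o,g_{o'}\in\mathcal C$, and Cauchy--Schwarz otherwise, to get
\[
a\le\eta|S|\le2\eta\,\E(|m_o|;g_o\in\mathcal C)+\{2a\,\P(g\notin\mathcal C)\}^{1/2}.
\]
By Eq.~\ref{eq:golden}, the first term is at most $2[a\eta/\{(1-\lambda^2)\inf_{\mathcal C}W\}]^{1/2}$. Divide by $a^{1/2}$ and square.
\end{proof}

By Eqs.~\ref{eq:d} and~\ref{eq:cov}, $\int(x-\lambda)^2\nu(dx)=(1-\lambda^2)\E d^{-1}\le1/\Delta$. So $a\le C(\eta^2+1/\Delta)$ whenever $|\tau-\lambda|>\frac12\min(|\lambda|,1-|\lambda|)$, and we may assume $c\le|\tau|\le1-c$. Replacing $\tau$ by $-\tau$ replaces $g$ by $-\bar g$, and leaves the bounds available from Lemma~\ref{lem:golden} unchanged. We therefore assume $c\le\tau\le1-c$.

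Call a planted tree \emph{typical} if, for a suitable constant $C$,
\[
\Delta^{7/8}\le d\le C\Delta,\qquad|\zeta dg-1|\le C\Delta^{-1/4},\qquad y\le\eta\Delta^{1/4}.
\]

\begin{lemma}\label{lem:typ}
Either Lemma~\ref{lem:golden} gives $a\le C\Delta^{-1/8}$, or a planted tree is typical with probability at least $1-C\Delta^{-1/8}$.
\end{lemma}

\begin{proof}
Choose $q>0$ with $\P(y>q)\le\Delta^{-1/4}\le\P(y\ge q)$. By Eq.~\ref{eq:d} and a Chernoff bound, at least four children have $y_j\ge q$, except with probability $2\Delta^{-1/2}$. If also $y\le q$, then $|g|^2\le y/\sum_jy_j\le1/4$. Hence $\P(|g|>1/2)\le2\Delta^{-1/4}$.

If $\P(|g|\le1/2,\ y>\eta\Delta^{1/4})\ge\Delta^{-1/8}$, then $W(x)\ge\eta\Delta^{1/8}/2$ for all $|x|\le1/2$, which gives the first alternative. Otherwise $y\le\eta\Delta^{1/4}$ with probability at least $1-C\Delta^{-1/8}$. The equations for $\gamma$ at the root and at its children give
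\[
\zeta(\zeta dg-1)=g\sum_j\frac1{d_j}+\sum_{j,k}\frac{\gamma_k}{d_j},
\]
where $k$ ranges over the children of $j$. By Cauchy--Schwarz and Eq.~\ref{eq:rec},
\[
|\zeta|^2|\zeta dg-1|^2\le\frac y\eta\Big\{d\Big(\frac1d\sum_j\frac1{d_j}\Big)^2+\sum_{j,k}\frac1{d_j^2d_k}\Big\}.
\]
Both $d^{-1}\sum_jd_j^{-1}$ and the last sum have mean at most $C/\Delta$. By Markov's inequality, the expression in braces is at most $C\Delta^{-3/4}$ with probability at least $1-C\Delta^{-1/8}$. The bounds on $d$ follow from Eq.~\ref{eq:d}.
\end{proof}

From now on we assume the second alternative. Our aim is to show that $W\ge\eta\Delta$ at every typical value of $g$.

\subsection{Smoothness at small scales}
We first construct Bernoulli decompositions of $g$, in the spirit of \citep{agkw}, at every small scale.

\begin{lemma}\label{lem:split}
For every $0<s\le\Delta^{-12}$ there is an exchangeable pair of planted trees such that $\P(s\le|g-\tilde g|\le10s)\ge1/10$.
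\end{lemma}

\begin{proof}
We first obtain the statement at one scale $s_0\asymp\Delta^{-2}$, with a positive constant in place of $1/10$. Given $t$, couple the root degrees by giving both $(2i,2i+1)$ and $(2i+1,2i)$ the mass $\min\{\P(d=2i\mid t),\P(d=2i+1\mid t)\}$, and putting the rest on the diagonal. Let the trees share the subtrees of their common children. With probability bounded below, $|d-\tilde d|=1$, the ratio $d/\Delta$ is within $20\%$ of a fixed positive constant, and both trees and the subtree of the additional child $j$ are typical. Then $|g-\tilde g|=|g\tilde g||\zeta-g_j|=(1+o(1))/(\tau d^2)$, as required.

Now suppose that the statement holds at scale $s$, with probability at least a fixed constant. We deduce it, with probability $1/10$, at any $s'\in[s\Delta^{-1.9},s\Delta^{-1.6}]$. Give both roots the same degree $d$, and attach an independent pair at scale $s$ to each child. Call a pair active if $s\le|g_j-\tilde g_j|\le10s$, and put $v=2.2\,s'(\tau d)^2$.

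With probability $1-o(1)$ we have $\Delta/\log\Delta\le d\le C\Delta$, so that $v/s\to\infty$ and $(v/s)^2\le C\Delta^{0.8}$, and there are at least $cd$ active pairs. Select active pairs in order until the sum of $|g_j-\tilde g_j|^2$ first exceeds $v^2$, at which point it is $(1+o(1))v^2$. If this is impossible, select none. The first tree uses the first member of every pair. The second differs from it by using the second member of each selected pair.

The selection depends only on the unordered pairs, given which their orders are independent fair coins. So the two trees are exchangeable planted trees, and $h-\tilde h$ is conditionally a Rademacher sum. Its fourth absolute moment is at most three times the square of its second. By the Paley--Zygmund and Chebyshev inequalities, $v/2\le|h-\tilde h|\le(4+o(1))v$ with conditional probability at least $3/16-1/16$. When both trees are typical, $|g-\tilde g|=(1+o(1))|h-\tilde h|/(\tau d)^2$. This proves the statement at $s'$, with error terms uniform in $s$.

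After $r$ steps we reach $s_0\Delta^{-\beta}$ for all $\beta\in[1.6r,1.9r]$. These intervals cover $[9.6,\infty)$.
\end{proof}

\begin{lemma}\label{lem:cramer}
For $\Delta^{15}\le|\xi|\le1/\eta$, we have $|\E e^{\ii\xi\Re g}|\le\Delta^{-1/20}$.
\end{lemma}

\begin{proof}
Given $d\in[\Delta^{7/8},C\Delta]$, put $s=(\tau d)^2/(5|\xi|)$, so that $c\eta\Delta^{7/4}\le s\le\Delta^{-12}$. Generate each child as the first member of a pair from Lemma~\ref{lem:split}. With probability at least $1/20$, a pair is active and both its members are typical, in which case $s/2\le|\Re(g_j-\tilde g_j)|\le10s$. Select the first $J=\lceil\log^2\Delta\rceil$ such pairs. The construction fails with probability at most $C\Delta^{-1/8}$, and then we select none.

Let $g'$ be obtained from $g$ by resampling the orders of the selected pairs. By Jensen's inequality, $|\E e^{\ii\xi\Re g}|^2\le\E e^{\ii\xi\Re(g-g')}$. We have $g-g'=gg'\sum_j(g_j-g_j')$, so when both trees are typical,
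\[
\xi\Re(g-g')=\frac{\xi}{(\tau d)^2}\sum_j\Re(g_j-g_j')+O(J\Delta^{-1/4}).
\]
Averaged over the orders, the exponential of $\ii$ times the main term is a product of $J$ factors $\cos^2\beta_j$ with $1/20\le|\beta_j|\le1$. Hence $|\E e^{\ii\xi\Re g}|^2\le e^{-cJ}+CJ\Delta^{-1/4}+C\Delta^{-1/8}$.
\end{proof}

\begin{lemma}\label{lem:dens}
Let $\delta=\eta^{1/3}$. There is an interval $I_1\subset(0,C/\Delta)$, of length at least $\Delta^{-36}$, such that $\P(|g-r|\le\delta)\ge\Delta^{-3}\delta$ for every $r\in I_1$.
\end{lemma}

\begin{proof}
By Eq.~\ref{eq:d}, there is $d_0\in[\Delta/4,C\Delta]$ such that the tree is typical with $d=d_0$ with probability at least $c/\Delta$. By Eq.~\ref{eq:rec}, that event is contained in
\[
\mathcal A=\{d=d_0\text{ and }y_j\le\eta\Delta^3\text{ for all }j\}.
\]
So the measure $\mu=\P(\Re h\in\cdot\,;\mathcal A)$ gives mass at least $c/\Delta$ to $[\tau d_0/2,2\tau d_0]$. For $\Delta^{15}\le|\xi|\le1/\eta$, independence and Lemma~\ref{lem:cramer} give
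\[
|\hat\mu(\xi)|\le\big|\E(e^{\ii\xi\Re g};y\le\eta\Delta^3)\big|^{d_0-1}\le(2\Delta^{-1/20})^{d_0-1}\le\eta^2,
\]
because $\log(1/\eta)=O(\Delta\log\log\Delta)$.

Convolve $\mu$ with a fixed smooth probability density rescaled to $[-\delta,\delta]$, whose Fourier transform is at most $C(\delta|\xi|)^{-3}$. By Fourier inversion, the resulting density has derivative at most $C(\Delta^{30}+1+\eta\delta^{-3})\le C\Delta^{30}$ in modulus. It exceeds $c\Delta^{-2}$ at a positive point of order $\Delta$, and hence exceeds $c\Delta^{-2}/2$ on an interval of length $\Delta^{-33}$ about that point. For $x$ in this interval, $\mu([x-\delta,x+\delta])\ge\Delta^{-3}\delta$. On $\mathcal A$ we have $\Im h\le C\eta\Delta^4\le\delta$, and $|h-x|\le2\delta$ implies $|g-1/x|\le\delta$. Take $I_1$ to be the image of the interval under $x\mapsto1/x$.
\end{proof}

\subsection{Constructing a resonance}
Put $R=\Delta^{1/10}$ and $N_0=\lceil2\log\log\Delta\rceil$.

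\begin{lemma}[Unit fractions]\label{lem:greedy}
Let $r\ge0$ and $\tau r+N_0\le N\le R$. With probability at least $\frac12(\psi/2)^{\tau r+N_0}$, a collection of $N$ independent planted trees satisfies $|\sum_jg_j-r|\le C/R$ and $\sum_jy_j\le\eta\Delta$.
\end{lemma}

\begin{proof}
For an integer $k\le R$, with probability at least $\psi/2$ the root has degree $k$ and all its children are typical. Then Eq.~\ref{eq:rec} gives
\[
g=\frac1{\tau k}+O(\Delta^{-7/8}),\qquad y\le C\eta\Delta^{1/4}.
\]
A typical tree satisfies the same bounds with $k=\infty$.

Write the integer part of $\tau r$ as a sum of ones. From the remainder $u\in[0,1)$, repeatedly subtract $1/\lceil1/u\rceil$ until it falls below $2/R$. Each step replaces $u$ by a non-negative number less than $u^2/(1+u)$, so there are at most $N_0$ steps, and all denominators are at most $R$. Assign one tree to each of these at most $\tau r+N_0$ fractions, and require the other trees to be typical. The last requirement has probability at least $1-CR\Delta^{-1/8}\ge1/2$.
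\end{proof}

\begin{lemma}\label{lem:fine}
There is an interval $I_2\subset(0,1)$, of length at least $cR^{-1/2}$, such that for every $r\in I_2$,
\[
\P(|g-r|\le\Delta^{-40},\ y\le\eta\Delta)\ge\psi^{C\log\log\Delta}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil R^{1/4}\rceil$ and $I=[\tau k-2,\tau k-1]$. Let $I_2=\{1/x:x\in I\}$, with midpoint $r_2$. Put $\theta=\psi^{C\log\log\Delta}$ for a large constant $C$. We claim that, for $0\le i\le1200$ and all $x\in I$,
\[
\P(|h-x|\le R^{-i/3},\ \Im h\le2\eta\Delta)\ge\theta^{i+1}.
\]
Require the root to have degree $k$, which has probability at least $\psi$. For $i=0$, apply Lemma~\ref{lem:greedy} to its children with target $\tau k-x$.

To pass from $i$ to $i+1$, apply that lemma to the first $k-2$ children with target $\tau k-x-r_2$. Then
\[
r':=\tau k-x-\sum_{j\le k-2}\Re g_j=r_2+O(1/R)\in I_2 .
\]
Conditionally on those children, apply the claim to the last child, with target $1/r'$. Its value of $g$ is then within $CR^{-1/2-i/3}$ of $r'$, and its value of $y$ is at most $C\eta\Delta R^{-1/2}$. Eq.~\ref{eq:rec} gives the claim for $i+1$. The case $i=1200$ implies the lemma.
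\end{proof}

We can now finish the proof. Let $\mathcal C=\{x:|x|\le C\Delta^{-7/8},\ 0<-\Im x\le\eta\Delta^{1/4}\}$, which contains all typical values of $g$, and fix $x\in\mathcal C$. Let $r_1,r_2$ be the midpoints of $I_1,I_2$. Since $\tau\le1-c$, there is an integer $N\le C\log\log\Delta$ with $\tau^2(N+3)+N_0\le N$. Require the root to have degree $N+3$, and reveal its $N+2$ children in three stages.
\begin{enumerate}
\item Apply Lemma~\ref{lem:greedy} to the first $N$ children, with target $\tau(N+3)-r_2$. Then
\[
r':=\tau(N+3)-\Re x-r_1-\sum_{j\le N}\Re g_j=r_2+O(1/R)\in I_2 .
\]
\item Apply Lemma~\ref{lem:fine} to the next child, with target $r'$. Then $r'':=r_1+r'-\Re g_{N+1}\in I_1$.
\item Apply Lemma~\ref{lem:dens} to the last child, with target $r''$.
\end{enumerate}
By Eq.~\ref{eq:rec}, these events imply $|h-x|\le\delta+C\eta\Delta\le2\delta$. Their joint probability is at least $\psi^{C_2\log\log\Delta}\delta$, where $C_2$ does not depend on $C_1$. Take $C_1=3(C_2+1)$. Since $\Im h\ge\eta$,
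\[
W(x)\ge\frac{\eta\,\psi^{C_2\log\log\Delta}}{4\delta}=\frac\eta4\,\psi^{-\log\log\Delta}\ge\eta\Delta .
\]
Lemma~\ref{lem:golden} gives $a\le C\Delta^{-1/8}$, establishing Proposition~\ref{prop:tree}. \qed

\section{Proof of Proposition~\ref{prop:comp}}
We return to the finite graph. Put $\Lambda=n^{c_1}$ and $V=\sum_id_i$. We write $X\preceq Y$, or $X=\tO(Y)$, if $|X|\le\Lambda^{C}Y$ for an absolute constant $C$. The constant $c_1$ is chosen last, small enough for the finitely many comparisons of powers of $n$ below.

For an edge $e=\{j,k\}$, let $\+Q_e$ be the matrix supported on $e$ with diagonal entries $\zeta$ and off-diagonal entries $-1$. Let $\sigma_e$ be the restriction of $\sigma$ to $e$, so that $\+Q=\sum_e\+Q_e$ and $\+D\sigma=\sum_e\sigma_e$. Put $r_e=\sigma_e-\+Q_ef$, and write $r_{kj}$ for its entry at $k$. Then $\sum_{j\sim k}r_{kj}=0$. If deleting a set $\mathcal E$ of edges produces $\+Q',f',F'$, direct substitution gives
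\begin{equation}\label{eq:del}
\begin{gathered}
\+Q'(f-f')=\sum_{e\in\mathcal E}r_e,\qquad \+Q(f-f')=\sum_{e\in\mathcal E}(\sigma_e-\+Q_ef'),\\
F-F'=\sum_{e\in\mathcal E}(\sigma_e^\top f+r_e^\top f').
\end{gathered}
\end{equation}
A superscript $e$ denotes deletion of the edge $e$, and a superscript $o$ denotes deletion of all edges at the node $o$. Put $\partial_eF=F-F^e$, $\partial_oF=F-F^o$ and $u_e=1+|f_j|^2+|f_k|^2$. Recalling that $f'$ vanishes at isolated nodes, we obtain from Eq.~\ref{eq:del}
\begin{equation}\label{eq:infl}
\begin{gathered}
\|f-f^o\|^2\le C\eta^{-2}\sum_{e\ni o}u_e,\qquad|\partial_oF|\le C\eta^{-1}\sum_{e\ni o}u_e,\\
|\partial_eF|\le C\eta^{-1}u_e,\qquad\sum_eu_e\le C\eta^{-2}V .
\end{gathered}
\end{equation}

\subsection{The mean}
We compare node and edge deletions, as in the cavity method \citep{ass}. Summing the last identity of Eq.~\ref{eq:del} gives the exact formula
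\begin{equation}\label{eq:euler}
\sum_o\partial_oF-\sum_e\partial_eF-F=\sum_{o,k}\+A_{ok}\,r_{ko}\big(f_k^o-f_k^{\{o,k\}}\big).
\end{equation}
Hold $\Delta$ and $\zeta$ fixed. For real $N\ge n$, let $\Phi(N)=\E F$ in the model with a Poisson$(N)$ number of nodes and edge probabilities $t_it_j\+B_{z_iz_j}/(bN\Delta)\le C\Delta/N$. Differentiating the Poisson weights and the edge probabilities gives
\[
N\Phi'(N)=\E\sum_o\partial_oF-\E\sum_e\partial_eF .
\]
The difference $f_k^o-f_k^{\{o,k\}}$ does not depend on $\+A_{ok}$, and equals $f_k^o-f_k$ when $\+A_{ok}=0$. Since $\E V=N\Delta$, Eq.~\ref{eq:infl} gives
\[
\E\sum_{o,k}\+A_{ok}\big|f_k^o-f_k^{\{o,k\}}\big|^2\le\frac{C\Delta}N\,\E\sum_o\|f^o-f\|^2\le C\Delta^2\eta^{-4}.
\]
Cauchy--Schwarz in Eq.~\ref{eq:euler} now yields $|N\Phi'-\Phi|\le CN^{1/2}\Delta^{3/2}\eta^{-3}$, that is,
\[
|(\Phi(N)/N)'|\le CN^{-3/2}\Delta^{3/2}\eta^{-3}.
\]
By local weak convergence and uniform integrability of the degrees, $\E\langle\sigma,\Lrw^k\sigma\rangle_{\+D}/(N\Delta)$ tends to the $k$th moment of $\nu$ for each $k$. Hence $\Phi(N)/N\to\Delta S$. Integrating from $n$ to infinity gives $|\Phi(n)-n\Delta S|\preceq n^{1/2}$.

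At the edge probabilities corresponding to $N=n$, passing from $m-1$ to $m$ nodes changes $\E F$ by at most $C\eta^{-3}\Delta m/n$, by Eq.~\ref{eq:infl} and exchangeability. So in the original model $|\E F-\Phi(n)|\preceq n^{1/2}$, and
\begin{equation}\label{eq:mean}
|\E F-n\Delta S|\preceq n^{1/2}.
\end{equation}

\subsection{A maximum principle}
\begin{lemma}\label{lem:sup}
Except with probability $\tO(n^{-1/5})$, all degrees are at most $\Lambda^2$ and $\|f\|_\infty\le n^{1/3}$.
\end{lemma}

\begin{proof}
The degree bound fails with superpolynomially small probability. Given a node $o$, call $k$ \emph{large} if $|f_k^o|\ge n^{3/10}$, and call distinct $k,l$ \emph{linked} if $|\+G^o_{kl}|>n^{-1/10}$. Condition on the communities, the weights and the edges not incident to $o$, and suppose that these edges respect the degree bound. Since $\|f^o\|^2\preceq n$ and $\|\+G^o\|\preceq1$, there are $\tO(n^{2/5})$ large nodes, and each node is linked to $\tO(n^{1/5})$ others.

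The probability that $o$ has two large neighbours is therefore $\tO(n^{-6/5})$. The probability that its neighbours include both a large node and a linked pair is $\tO(n^{2/5+1/5-2}+n^{2/5+6/5-3})=\tO(n^{-7/5})$. We work on the event that the degree bound holds and neither configuration occurs for any $o$. Suppose, for a contradiction, that $U:=\|f\|_\infty>n^{1/3}$.

For non-isolated $o$, we have $-\Im\+G_{oo}\ge\eta\|\+Ge_o\|^2\ge\eta/\|\+Q\|^2\ge\Lambda^{-6}$. For adjacent $k,o$, define
\[
g_{k\to o}=\+G_{ko}/\+G_{oo},\qquad\chi_{k\to o}=f_k-g_{k\to o}f_o,\qquad y_{k\to o}=\max(-\Im g_{k\to o},\Lambda^{-6}).
\]
Let $\Theta$ be the maximum of $|\chi|^2/y$ over directed edges, attained at $o\to j$. The exact identity $f_i=\+G_{ii}(d_i\sigma_i+\sum_{k\sim i}\chi_{k\to i})$ shows that $U^2\preceq\Theta$, and clearly $\Theta\preceq U^2$. By the second identity of Eq.~\ref{eq:del},
\begin{equation}\label{eq:big}
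U\preceq|\chi_{o\to j}|\preceq|f_o|+|f_j|\preceq1+\max_{k\sim o}|f_k^o| .
\end{equation}
Thus $o$ has exactly one large neighbour, $k_*$, and no linked pair of neighbours.

For $k\sim o$, let $\gamma^k$ solve $(\+Q^o+\zeta e_ke_k^\top)\gamma^k=e_k$ on the component of $k$ after the deletion, extended by zero, and put $g_k=\gamma_k^k$. As before, $\Lambda^{-6}\le-\Im g_k\le\|\gamma^k\|\le\Lambda$. Since $\+Q^o\gamma^k=(1-\zeta g_k)e_k$, we have $\gamma_l^k=\tO(n^{-1/10})$ at every other neighbour $l$ of $o$. Moreover,
\[
\+Q\gamma^k=e_k-g_ke_o+\sum_{l\sim o,\ l\ne k}\gamma_l^k(\zeta e_l-e_o),
\]
so every vector $x$ satisfies
\[
x_k-g_kx_o=(\gamma^k)^\top\+Qx+\tO(n^{-1/10}\|x\|_\infty).
\]
We apply this three times.
\begin{enumerate}
\item With $x=\+Ge_o$, it gives $g_{k\to o}=g_k+\tO(n^{-1/10})$.
\item With $x=\+Ge_j$, it gives $\+G_{kj}=g_k\+G_{oj}+\tO(n^{-1/10})$ for $k\ne j$. Row $o$ of $\+Q\+Ge_j=e_j$ then gives $g_{o\to j}=\tilde g+\tO(n^{-1/10})$, where $\tilde g=(\zeta d_o-\sum_{k\ne j}g_k)^{-1}$. Both $\tilde g$ and $1/\tilde g$ are $\tO(1)$.
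\item With $x=f$, it gives $f_k-g_kf_o=(1-\zeta g_k)f_k^o+\tO(1+n^{-1/10}U)$. For $k\ne k_*$ this is $\tO(n^{-1/30}U)$.
\end{enumerate}
Row $o$ of $\+Qf=\+D\sigma$ reads
\[
f_o-\tilde gf_j=\tilde g\Big\{d_o\sigma_o+\sum_{k\sim o,\ k\ne j}(f_k-g_kf_o)\Big\}.
\]
In view of Eq.~\ref{eq:big}, this forces $j\ne k_*$. We conclude that
\[
\chi_{o\to j}=\tilde g\,\chi_{k_*\to o}+\tO(n^{-1/30}U),\qquad y_{o\to j}\ge|\tilde g|^2(\eta+y_{k_*\to o})-\tO(n^{-1/10}).
\]
But $|\chi_{o\to j}|^2=\Theta y_{o\to j}$ and $|\chi_{k_*\to o}|^2\le\Theta y_{k_*\to o}$. Hence $\Theta|\tilde g|^2\eta\preceq n^{-1/30}U^2$, which contradicts $U^2\preceq\Theta$ when $c_1$ is small.
\end{proof}

\subsection{The variance}
Generate the graph from the pairs $(z_i,w_i)$ and an independent uniform variable for each potential edge. The Efron--Stein inequality gives
\[
\E|F-\E F|^2\le C\,\E\Big(\sum_o|\partial_oF|^2+\sum_e|\partial_eF|^2\Big).
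\]
By Eq.~\ref{eq:infl}, the moduli of these differences sum to $\tO(V)$, and on the event of Lemma~\ref{lem:sup} each is $\tO(n^{2/3})$. Also $V\le n\Lambda^2$ except with superpolynomially small probability. Therefore $\E|F-\E F|^2\preceq n^{5/3}+n^{2-1/5}$. Together with Eq.~\ref{eq:mean}, this establishes Proposition~\ref{prop:comp}. \qed

\section{Proof of Theorem~\ref{thm:yes}}
Let $\Sigma_k$ be the set of eigenvalues of all matrices $(a_{ij}/\sqrt{d_id_j})$, where $(a_{ij})$ is the adjacency matrix of a graph on $k$ nodes and $d_1,\ldots,d_k$ are arbitrary positive integers. These sets increase with $k$.

\begin{lemma}\label{lem:dio}
For all $\lambda$ outside a null set $\mathcal N$, we have $\dist(\lambda,\Sigma_k)\ge\exp(-6^k)$ for all large $k$.
\end{lemma}

\begin{proof}
Put $N_j=2^{k^25^j}$, and order the nodes so that $d_1\le\cdots\le d_k$. Let $i\in\{0,\ldots,k\}$ be the largest index such that $d_j\le N_j$ for all $j\le i$. Setting the remaining rows and columns to zero moves the eigenvalues by at most $kN_{i+1}^{-1/2}$. For given $i$, the number of matrices which can result is at most $2^{k^2/2}N_1\cdots N_i\le2^{k^2/2}N_{i+1}^{1/4}$. So the $N_{k+1}^{-1/2}$-neighbourhood of $\Sigma_k$ has measure at most
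\[
\sum_{i=0}^k2k(k+1)\,2^{k^2/2}N_{i+1}^{-1/4}\le2(k+1)^3\,2^{-3k^2/4}.
\]
This is summable in $k$, and $N_{k+1}^{-1/2}\ge\exp(-6^k)$ for large $k$. Apply the Borel--Cantelli lemma.
\end{proof}

Take $k=\lfloor\frac12\log\log\Delta\rfloor$. Then $6^k\le(\log\Delta)^{0.9}$, so $\dist(\lambda,\Sigma_k)\ge\Delta^{-o(1)}$.

We separate low and high degree nodes, following \citep{coja,hoffman}. Call node $i$ \emph{low} if $t_i<\Delta^{1/4}$ in case (a), or if $d_i<t_i/2$ in case (b), and \emph{high} otherwise. Put $\+T=\diag(t_i)$ and $\+P=(p_{ij})$, including the diagonal, and recall that $p_{ij}=t_it_j\+B_{z_iz_j}/(bn\Delta)$. We claim that, with high probability:
\begin{enumerate}
\item[(i)] every connected set of low nodes has at most $k$ elements;
\item[(ii)] every high node has $d_i\ge t_i/2$ and at most $t_i\Delta^{-1/5}$ low neighbours;
\item[(iii)] the restriction of $\+T^{-1/2}(\+A-\+P)\+T^{-1/2}$ to the high nodes has norm at most $\Delta^{-1/10}$.
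\end{enumerate}

In case (a), the expected number of trees on $k+1$ low nodes is at most
\[
(en)^{k+1}(C\Delta^{-1/2}/n)^k\le n^{-1/4+o(1)},
\]
which gives (i). Given $(z_i,w_i)$, the number of low neighbours of $i$ is binomial with mean at most $Ct_i\Delta^{-3/4}$. Every fixed positive power of $\Delta$ dominates $\log n$, so (ii) follows from Chernoff bounds. For (iii), condition on the weights and communities. The matrix has entries bounded by $\Delta^{-1/4}$, and the variances in each row sum to at most $C/\Delta$. The matrix Bernstein inequality \citep{tropp} bounds its norm by $C\{(\log n/\Delta)^{1/2}+\Delta^{-1/4}\log n\}$ with high probability.

In case (b), all $t_i$ are of order $\Delta$. Condition on the weights and communities, on the high probability event that $\sum_jp_{ij}\ge0.9t_i$ for all $i$. Within any set of at most $k+2$ nodes, each node has fewer than $t_i/2$ neighbours outside the set with probability at most $e^{-c\Delta}$. These events are independent of each other and of the edges inside the set. So the expected number of trees with at most $k+2$ nodes, at least $k+1$ of them low, is at most $n(C\Delta e^{-c\Delta})^{k+1}$. This tends to zero when the constant in the theorem is large, which gives (i) and (ii). Theorem 5.2 of \citep{lei} states that, for independent edges with $n\max p_{ij}\le D$ and $D\ge\log n$, we have $\|\+A-\E\+A\|\le C\sqrt D$ with high probability. Taking $D=\max(C\Delta,\log n)$ gives (iii).

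Now partition $\Lsym$ into low and high blocks. By Cauchy--Schwarz and (ii), for unit vectors $x,x'$,
\[
\Big|\sum_{i\text{ low},\,j\text{ high}}\frac{\+A_{ij}x_ix'_j}{\sqrt{d_id_j}}\Big|^2\le\sum_{i\text{ low},\,j\text{ high}}\frac{\+A_{ij}x_i^2}{d_i}\sum_{i\text{ low},\,j\text{ high}}\frac{\+A_{ij}x_j'^2}{d_j}\le2\Delta^{-1/5}.
\]
By (i), the low block has its spectrum in $\Sigma_k$. By (ii) and (iii), the high block is within $2\Delta^{-1/10}$ of the corresponding block of $\+D^{-1/2}\+P\+D^{-1/2}$. The non-zero eigenvalues of that block are those of
\[
b^{-1}\diag(\hat\pi)^{1/2}\,\+B\diag(\hat\pi)^{1/2},\qquad\hat\pi_\ell=\frac1{n\Delta}\sum_{i\text{ high},\,z_i=\ell}\frac{t_i^2}{d_i}.
\]
For high nodes $|t_i^2/d_i-t_i|\le2|d_i-t_i|$, and for low nodes $t_i\le\Delta^{1/4}+2|d_i-t_i|$. So Eq.~\ref{eq:deg} gives $\hat\pi=\pi+O_\P(\Delta^{-1/2})$. With $\pi$ in place of $\hat\pi$, the displayed matrix is similar to $\+M$.

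Thus $\Lsym$ is within $C\Delta^{-1/10}$ of a symmetric matrix which has one eigenvalue equal to $\lambda+O_\P(\Delta^{-1/2})$, and all others at distance at least $\Delta^{-o(1)}$ from $\lambda$. By Weyl's inequality, exactly one eigenvalue of $\Lrw$ lies within $\Delta^{-1/20}$ of $\lambda$. By Proposition~\ref{prop:window}, its share is $1-O_\P(\Delta^{-9/10})$, establishing Theorem~\ref{thm:yes}. \qed

\end{document}
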